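# The Price of Differential Privacy Under Class Imbalance: Black-Box Methods and Matching Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for rare events are usually trained by pipelines that resample, reweight and ensemble the data. Such pipelines can be very sensitive to a single record. We determine, up to logarithmic factors, how much extra data is needed in the worst case to match an *arbitrary* pipeline under $(\epsilon,\delta)$-differential privacy. For $d$-bit features and imbalance ratio $r$, the sample size must be multiplied by

$$\widetilde\Theta\big(d\cdot\min\{r,\sqrt d\}/\epsilon\big).$$

The price of privacy therefore grows linearly with the imbalance until $r=\sqrt d$, and then stops growing. Class-weighted risk minimization is optimal below this point, and private synthetic data is optimal above it.

The upper bound rests on a general result about synthetic data. From $\widetilde O(m\sqrt d\log k/(\epsilon\alpha^2))$ records, one can privately generate datasets of size $m$ on which $k$ arbitrary bounded statistics have the same means as on real data, up to error $\alpha$. The previous bound with this dependence on $d$ and $k$ grew as $m^{3/2}$. Our results concern sample complexity, and the algorithms take exponential time.

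## 1 Introduction

In fraud detection or screening for a rare disease, one label can outnumber the other by hundreds to one. Practitioners respond by *pre-processing* the data, for example with oversampling or SMOTE, or by *in-processing*, for example with class weights or bagging. Both approaches give individual minority records a large influence on the model. Differential privacy (DP) is designed to limit exactly this influence.

Rosenblatt, Lut, Turok, Avella-Medina and Cummings [1] studied this conflict one method at a time. They showed that oversampling weakens the guarantee of a downstream private learner by a factor of about the imbalance ratio $r$. Their bound for SMOTE loses a further factor exponential in the dimension, and they showed that the randomness of bagging gives no useful privacy on its own. Their best empirical results came from running a non-private learner on private synthetic data. In higher dimensions they recommended class-weighted empirical risk minimization (ERM).

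These findings raise a question about the problem itself. Suppose that some non-private pipeline works well with $m$ examples. *How many examples does a private learner need to do as well, and how does that number depend on $r$?*

### 1.1 Our Contributions

We show that the worst-case answer, for constant excess balanced error, is $\widetilde\Theta(m\,d\min\{r,\sqrt d\}/\epsilon)$.

In Section 3 we construct a private synthesizer that preserves exponentially many arbitrary statistics of $m$ records (Theorem 2). Up to logarithmic factors, it needs $m$ times as much data as private multiplicative weights needs for statistics of one record. The main new tool is an online smoothing procedure that bounds the total squared influence of each record over an unlimited number of rounds (Lemma 3). As a consequence, the bagged classifier of any learner can be released at all inputs at once, with overhead $\widetilde O(d^{3/2}/\epsilon)$ (Theorem 6). This preserves recall, balanced accuracy, worst-class accuracy and F1 score at every imbalance ratio.

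In Section 4 we combine this with a standard class-weighted ERM bound, which has overhead $O(dr/\epsilon)$. In Section 5 we prove that no private learner beats the better of the two methods by more than logarithmic factors (Theorem 9). Weighted ERM is thus optimal for $d\ge r^2$, and synthetic data is optimal for $d\le r^2$. This parallels the empirical recommendation of [1], although our algorithms differ from the ones tested there.

### 1.2 Related Work

**Black-box private learning.** The exponential mechanism [2] privately learns any finite class [3]. Applied to the range of a learner, it gives the overhead $dr/\epsilon$ of Section 4. Subsample-and-aggregate [4] answers a limited number of prediction queries for any learner [5, 6], and it can release a classifier when public unlabeled data is available [6]. The intrinsic guarantee of bagging [7] has $\delta\ge 1/n$.

**Private synthetic data.** Private multiplicative weights [8] handles statistics of one record. It is optimal when the domain and the number of statistics are large [9, 10]. Fitzsimons [11] recently obtained the corresponding rate for $\delta=0$. Ghazi et al. [12] obtain relative error for counting queries, so that counts of rare groups are preserved. Their algorithm removes regions of the domain in stages, which relies on counts being additive. Afzali et al. [13] generate private samples when the distribution belongs to a learnable class. We assume nothing about the distribution or the statistics beyond a finite domain and boundedness.

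**Statistics of many records.** The closest result is due to Feldman and Steinke [14]. They run private multiplicative weights on blocks of $m$ records and answer $k$ arbitrary estimators from $\widetilde O(m^{3/2}\sqrt d\log k)$ records. We reduce $m^{3/2}$ to the optimal $\widetilde O(m)$. They also obtain population accuracy for adaptively chosen queries, whereas our guarantee for adaptive queries is relative to the dataset. Individual U-statistics and black-box statistics are studied in [15, 16].

**Techniques.** Our smoother combines the fixed-point device from internal-regret minimization [17] with the update rule of [18]. Our privacy accounting follows the idea of paying only for comparisons that succeed [19, 20], separately for each record [21, 22]. The lower bound builds on fingerprinting [9] with a Beta prior [23].

## 2 Preliminaries

**Imbalanced learning.** Features lie in $\mathcal X=\{0,1\}^d$, so $d$ counts bits. Records lie in $\mathcal Z=\mathcal X\times\{0,1\}$. A distribution $P$ on $\mathcal Z$ has *imbalance ratio* $r=P(y=0)/P(y=1)\ge1$, and we write $\pi=1/(1+r)$.

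A classifier is a map $h:\mathcal X\to[0,1]$, where $h(x)$ is the probability of predicting 1. Put $\mathrm{TPR}=\mathbb E[h(x)\mid y=1]$ and $\mathrm{FPR}=\mathbb E[h(x)\mid y=0]$. Recall is $\mathrm{TPR}$, and worst-class accuracy is $\min\{\mathrm{TPR},1-\mathrm{FPR}\}$. Balanced accuracy and F1 score are

$$\mathrm{BA}=\frac{1+\mathrm{TPR}-\mathrm{FPR}}2,\qquad \mathrm{F1}=\frac{2\,\mathrm{TPR}}{1+\mathrm{TPR}+r\,\mathrm{FPR}}.$$

A *learner* $\mathcal A$ is any randomized map from $\mathcal Z^m$ to classifiers. It may use SMOTE, weights or any other step internally.

**Differential privacy.** Two datasets in $\mathcal Z^n$ are *neighbors* if they differ in one record.

**Definition 1 ([24]).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.

Post-processing preserves this guarantee. Throughout, $\epsilon,\alpha\in(0,1]$ and $\delta,\beta\in(0,1/2]$. A tilde hides powers of $\log(md/(\alpha\beta\delta))$.

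**Bags and tests.** A *bag* is an element of $\Omega=\mathcal Z^m$. Two bags are *adjacent*, written $S\sim S'$, if they differ in exactly one position. A *test* is any function $\phi:\Omega\to[0,1]$.

For $f:\Omega\to\mathbb R$, let $f[D]$ be the mean of $f$ on a bag drawn from $D$ without replacement and in random order. We use the abbreviations

$$\Lambda=\ln(m|\mathcal Z|),\qquad L=\lceil\log_2m\rceil+1 .$$

## 3 Pre-processing Methods for Arbitrary Learners

### 3.1 Private Synthetic Data

Our first result holds for every finite record space with $|\mathcal Z|\ge2$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\Phi$ be a set of $k$ tests, and suppose that*

$$n\ \ge\ \frac{Cm}{\epsilon}\,\ln\!\Big(\frac{2km\Lambda}{\alpha\beta}\Big)\left(\frac{L^{5/2}\sqrt{\Lambda\ln(1/\delta)}}{\alpha^2}+\frac{L\ln(1/\delta)}{\alpha}\right).\tag{1}$$

*Then Algorithm 1 is $(\epsilon,\delta)$-DP. For every $D\in\mathcal Z^n$, with probability at least $1-\beta$, it outputs a distribution $G$ on bags such that*

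$$\big|\mathbb E_{G}\,\phi-\phi[D]\big|\le\alpha\qquad\text{for all }\phi\in\Phi .$$

*The same $n$ suffices to privately answer $k$ adaptively chosen tests, each to within $\alpha$ of $\phi[D]$.*

Rare classes are what make this difficult. Multiplicative weights on $\Omega$ needs about $md$ rounds. If a bag typically holds one minority record, each minority record can shift the statistic by about $m/n$ in every round. Composition then requires $n\gtrsim m\sqrt{md}$.

Discarding the influential records would erase the minority class. We instead change the tests, so that each record pays for only about $d$ rounds.

### 3.2 Smoothing the Tests

A *smoother* stores, for each bag $S$, a probability vector $w(S,\cdot)$. Its entries are indexed by the bags adjacent to $S$ and one extra option, *stop*. All these vectors are initially uniform.

The vectors define a random walk. At $S$, draw an option from $w(S,\cdot)$, and either move to the chosen bag or halt at $S$. For a test $f$, let $(Hf)(S)$ be the expected value of $f$ at the final bag of a walk started from $S$.

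Fix a step size $\eta\le1/16$. The operation $\mathrm{Update}(f,s)$ takes a test $f$ and a sign $s\in\{-1,0,1\}$. It computes $g=Hf$ and

$$e(S,S')=g(S')-g(S),\qquad e(S,\mathrm{stop})=f(S)-g(S),\qquad \lambda(S)=s\eta-16\eta^2g(S).$$

It then multiplies each weight $w(S,o)$ by $1+\lambda(S)\,e(S,o)$.

**Lemma 3.** *The weights remain positive probability vectors. Consider any sequence of $N$ updates $(f_t,s_t)$, and let $g_t$ be the function $Hf_t$ computed in update $t$. Then:*

*(a) $\sum_t\big(g_t(S)-g_t(S')\big)^2\le\Lambda/(4\eta^2)$ for all $S\sim S'$.*

*(b) $\sum_ts_t\big(f_t(S)-g_t(S)\big)\le\Lambda/\eta+20\eta N$ for all $S$.*

Part (a) bounds the total influence of a record independently of $N$. Smoothing can bias a test, and part (b) limits how often a signed update is needed to correct this bias.

Detecting the bias requires evaluating the unsmoothed test, which again costs privacy. However, there are only about half as many corrections as other uses of the smoother. We therefore stack about $\log_2m$ smoothers, so that few corrections reach the raw tests.

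> **Algorithm 1: Synthesizer with stacked smoothers**
>
> **Parameters:** $a=\frac{\alpha}{3L}$, $\ \eta=\frac a{60}$, $\ B=\frac{\Lambda}{40\eta^2}$, $\ K=2kL(4mB+1)$, $\ \sigma=\frac a{\ln(K/\beta)}$, $\ \psi(x)=\frac1{1+e^{-x}}$.
>
> **State:** Smoothers $H_1,\dots,H_{L-1}$ and a distribution $Q$ on $\Omega$, initially uniform. For a test $\phi$, the state defines $f_0=\phi$, then $f_j=H_jf_{j-1}$ for $1\le j<L$, and finally the constant function $f_L=\mathbb E_Qf_{L-1}$.
>
> 1. Sweep through the triples $(\phi,j,s)\in\Phi\times[L]\times\{\pm1\}$ in a fixed order. The *gap* of a triple is $s\,(f_{j-1}[D]-f_j[D])$. Its check *fires* with probability $\psi((\mathrm{gap}-2a)/\sigma)$.
> 2. When a check fires, make the following changes, using the functions computed before the firing. Then begin a new sweep.
>    - If $j<L$, apply $\mathrm{Update}(f_{j-1},s)$ to $H_j$.
>    - If $j=L$, multiply each $Q(S)$ by $1+s\eta\,(f_{L-1}(S)-f_L)$.
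>    - If $j\ge2$, also apply $\mathrm{Update}(f_{j-2},0)$ to $H_{j-1}$.
> 3. Stop after a sweep with no firing. Stop early if there have been more than $3B$ firings at level $j=1$, or more than $4mB$ firings in total.
>
> **Output:** The law $G$ of a bag drawn from $Q$ and then passed through the walks $H_{L-1},\dots,H_1$ in this order.

The data affects only which checks fire. Privacy follows from Lemma 3(a) and the next lemma, which charges a record only for its squared influence on the checks that fire.

**Lemma 4.** *Consider two processes that emit a bounded number of bits $b_t$, with the same stopping rule. Given the earlier bits, let $b_t=1$ with probability $\psi(x_t)$ in the first process and $\psi(x'_t)$ in the second. Suppose that on every transcript,*

$$\max_t|x_t-x_t'|\le\frac{\epsilon}{16\ln(1/\delta)}\qquad\text{and}\qquad\sum_{t:\,b_t=1}(x_t-x'_t)^2\le\frac{\epsilon^2}{16\ln(1/\delta)}.$$

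*Then the two transcript distributions satisfy the inequality of Definition 1.*

Lemmas 3 and 4 and Theorem 2 are proved in Appendix A.

### 3.3 Bagging on Synthetic Data

When the records are i.i.d., a synthetic bag can stand in for a fresh sample.

**Corollary 5.** *Let $D\sim P^n$, let $\Phi$ be fixed in advance, and assume (1). With probability at least $1-2\beta$, we have $|\mathbb E_G\phi-\mathbb E_{P^m}\phi|\le2\alpha$ for all $\phi\in\Phi$.*

*Proof.* Each $\phi[D]$ is a U-statistic of order $m$ whose kernel takes values in $[0,1]$. By Hoeffding's inequality for U-statistics [25], it deviates from $\mathbb E_{P^m}\phi$ by more than $\alpha$ with probability at most $2e^{-2\lfloor n/m\rfloor\alpha^2}$. By (1), this is at most $\beta/k$. Apply a union bound and Theorem 2. ∎

The *bagged classifier* of a learner $\mathcal A$ is $\bar h(x)=\mathbb E_{S\sim P^m}[\mathcal A(S)(x)]$. Its TPR, FPR and balanced accuracy equal the expected values of these quantities for $\mathcal A$.

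**Theorem 6.** *For every learner $\mathcal A$ using $m$ examples, there is an $(\epsilon,\delta)$-DP learner using $n=\widetilde O(md^{3/2}/(\epsilon\alpha^2))$ examples with the following guarantee. For every $P$, with probability at least $1-\beta$, its output $h$ satisfies*

$$\bar h(x)-\alpha\le h(x)\le\bar h(x)\qquad\text{for all }x\in\mathcal X.$$

*On this event, compared with $\bar h$, it loses at most $\alpha$ in recall, balanced accuracy and worst-class accuracy, and at most $2\alpha$ in F1 score.*

*Proof.* Use the $2^d$ tests $\phi_x(S)=\mathbb E[\mathcal A(S)(x)]$, where the expectation is over the coins of $\mathcal A$. Apply Corollary 5 with parameters $\alpha/4$ and $\beta/2$. Bagging $\mathcal A$ over synthetic bags gives $\hat h(x)=\mathbb E_G\phi_x$, which is within $\alpha/2$ of $\bar h(x)$ for all $x$. Output $h=\max\{\hat h-\alpha/2,0\}$.

The FPR does not increase, and the TPR falls by at most $\alpha$. The F1 score is nonincreasing in FPR, and its derivative in TPR lies in $[0,2]$. ∎

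The downward shift is needed for the F1 guarantee. An additive error of $\alpha$ in the FPR would be multiplied by $r$.

## 4 In-processing Methods for Arbitrary Learners

Under mild imbalance, it is cheaper to select among the possible outputs of $\mathcal A$ by class-weighted ERM. The following is the argument of [3] with class weights.

**Proposition 7.** *For every learner $\mathcal A$ using $m$ examples and every $r\ge1$, there is an $(\epsilon,0)$-DP learner using $O(mdr/(\epsilon\alpha^2))$ examples with the following guarantee. On every $P$ with imbalance ratio $r$, its expected balanced accuracy is at least that of $\mathcal A$ minus $\alpha$.*

*Proof.* Draw the coins of $\mathcal A$ once, and let $\mathcal H=\{\mathcal A(S):S\in\Omega\}$. Then $\ln|\mathcal H|=O(md)$, and $\mathbb E\max_{h\in\mathcal H}\mathrm{BA}(h)$ is at least the expected balanced accuracy of $\mathcal A$.

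Score $h$ by the empirical mean of

$$\frac{y\,h(x)}{2\pi}+\frac{(1-y)(1-h(x))}{2(1-\pi)}.$$

This variable lies in $[0,r]$ and has mean $\mathrm{BA}(h)\le1$, so its variance is at most $r$. By Bernstein's inequality and a union bound, the expected maximum deviation of a score from its mean is $O(\sqrt{rmd/n}+rmd/n)$.

The scores have sensitivity at most $r/n$. The exponential mechanism [2] is therefore $(\epsilon,0)$-DP with expected score within $O(rmd/(\epsilon n))$ of the best. The stated sample size makes the total loss at most $\alpha$. ∎

Use Proposition 7 when $r\le\sqrt d$. Otherwise use Theorem 6, with accuracy and failure probability both equal to $\alpha/2$. This gives our upper bound.

**Theorem 8.** *For every learner $\mathcal A$ using $m$ examples and every $r\ge1$, there is an $(\epsilon,\delta)$-DP learner using*

$$n=\widetilde O\!\left(\frac{m\,d\,\min\{r,\sqrt d\}}{\epsilon\alpha^2}\right)$$

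*examples whose expected balanced accuracy is at least that of $\mathcal A$ minus $\alpha$, on every $P$ with imbalance ratio $r$.*

## 5 Limits of Private Imbalanced Learning

Both regimes of Theorem 8 are necessary. The lower bound applies to every private learner, including one designed for the family of distributions at hand.

**Theorem 9.** *There are absolute constants $c,d_0,m_0>0$ with the following property. Let $d\ge d_0$, $m_0\le m\le2^{d/4}$ and $r\ge1$. There is a family $\mathcal P$ of distributions with imbalance ratio $r$ such that:*

1. *Some learner using $m$ examples has expected balanced accuracy at least $0.9$ on every $P\in\mathcal P$.*
2. *If $\delta\le\epsilon d^{-4}$ and*

$$n\le\frac{c\,m\,d\,\min\{r,\sqrt d\}}{\epsilon\ln^2d},$$

*then every $(\epsilon,\delta)$-DP learner using $n$ examples has expected balanced accuracy below $0.6$ on some $P\in\mathcal P$.*

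The proof is in Appendix B, and we sketch it here. The population is split into $\Theta(m)$ blocks, each with $\Theta(d)$ secrets. Some majority records are noisy copies of a secret, and a constant number of these suffices to classify a block.

A private learner has two ways to learn about a secret. It can collect about $\sqrt d/\epsilon$ copies of that secret, which takes $d^{3/2}/\epsilon$ records per block. Alternatively, it can collect about $d/\epsilon$ minority records, which takes $dr/\epsilon$ records per block.

Ordinary fingerprinting is not enough here, because weak estimates of many secrets could be combined into a good classifier. We prevent this by making the minority class depend on products of $\Theta(\log d)$ coordinates. A second-moment form of the fingerprinting inequality then shrinks the learner's advantage once for each factor.

Taking $r\ge\sqrt d$ also shows that Theorem 2 is tight up to logarithmic factors for $k=2^d$ and small constant $\alpha$. A better synthesizer would improve Theorem 6 and contradict Theorem 9.

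## 6 Conclusion

Class imbalance raises the worst-case price of privacy by a factor of $\min\{r,\sqrt d\}$, up to logarithms. Once $r$ exceeds $\sqrt d$, it is optimal to generate private synthetic bags and run the original pipeline on them, however sensitive that pipeline is.

Two limitations remain. The upper and lower bounds differ by logarithmic factors, including $\log^{5/2}m$, and they match only for constant $\alpha$. Algorithm 1 also stores weights for every bag, so it takes exponential time. It would be valuable to find efficient smoothers for specific pipelines, such as boosted trees.

## References

[1] L. Rosenblatt, Y. Lut, E. Turok, M. Avella-Medina, R. Cummings. Differential privacy under class imbalance: Methods and empirical insights. arXiv:2411.05733, 2024.

[2] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[3] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS, 2008.

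[4] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[5] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT, 2018.

[6] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning via stability. arXiv:1803.05101, 2018.

[7] H. Liu, J. Jia, N. Gong. On the intrinsic differential privacy of bagging. arXiv:2008.09845, 2020.

[8] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[9] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[10] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. STOC, 2025.

[11] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[12] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

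[13] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

[14] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017.

[15] K. Chaudhuri, P.-L. Loh, S. Pandey, P. Sarkar. On differentially private U statistics. arXiv:2407.04945, 2024.

[16] G. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

[17] A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.

[18] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[19] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.

[20] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.

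[21] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.

[22] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[23] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[24] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[25] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## A Analysis of the Pre-processing Method

### A.1 Proof of Lemma 3

While all weights are positive, the walk halts almost surely, because $\Omega$ is finite. So $g=Hf$ is well defined and takes values in $[0,1]$. Conditioning on the first step of the walk gives

$$\sum_ow(S,o)\,e(S,o)=0 .$$

An update therefore preserves the sum of $w(S,\cdot)$. It also preserves positivity, because $|e|\le1$ and $|\lambda|\le2\eta\le1/8$.

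Every weight starts at $1/(m(|\mathcal Z|-1)+1)\ge e^{-\Lambda}$ and never exceeds 1. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain, for every $S$ and $o$,

$$\sum_t\Big(\lambda_t(S)\,e_t(S,o)-4\eta^2e_t(S,o)^2\Big)\le\Lambda.\tag{2}$$

For (a), put $\Delta_t=g_t(S')-g_t(S)$. Then $e_t(S,S')=\Delta_t=-e_t(S',S)$ and $\lambda_t(S)-\lambda_t(S')=16\eta^2\Delta_t$. Adding (2) for $(S,S')$ and for $(S',S)$ gives

$$(16\eta^2-8\eta^2)\sum_t\Delta_t^2\le2\Lambda .$$

For (b), take $o=\mathrm{stop}$. The $t$-th summand of (2) is at least $\eta s_t(f_t(S)-g_t(S))-20\eta^2$. Sum over $t$ and divide by $\eta$. ∎

### A.2 Proof of Lemma 4

Let $\xi=2\ln(1/\delta)/\epsilon\ge1$. Fix a step and its history, and write $\Delta=x-x'$, $\ p=\psi(x)$ and $u=\xi\Delta$. By assumption, $|\Delta|\le|u|\le1/8$.

Put $\Psi(x)=\ln(1+e^x)$. The first process emits $b$ with probability $e^{bx-\Psi(x)}$. We have $\Psi'=\psi$ and $\Psi''\le\psi$. Since $\ln\psi$ is 1-Lipschitz, $\Psi''\le2p$ between $x$ and $x'$. By Taylor's theorem, the log-likelihood ratio of this step satisfies

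$$\mathcal L=b\Delta-\Psi(x)+\Psi(x')\le(b-p)\Delta+p\Delta^2 .$$

Take expectations under the first process. Using $1+z\le e^z$ and $\xi\Delta^2\le u^2$,

$$\mathbb E\,e^{\xi\mathcal L-4u^2b}\le\exp\!\Big(p\big(e^{u-4u^2}-1-u+u^2\big)\Big).$$

We have $|u-4u^2|\le\frac32|u|\le1$, and $e^z-1\le z+z^2$ for $|z|\le1$. Hence $e^{u-4u^2}-1\le u-\frac74u^2$, and the expectation is at most 1.

It follows that $\exp\big(\xi\sum_t\mathcal L_t-4\xi^2\sum_tb_t\Delta_t^2\big)$ is a nonnegative supermartingale starting at 1. By assumption, $\sum_tb_t\Delta_t^2\le\epsilon/(8\xi)$ on every transcript. Markov's inequality gives

$$\Pr\Big[\sum_t\mathcal L_t>\epsilon\Big]\le e^{-\xi\epsilon+\xi\epsilon/2}=\delta .$$

On all other transcripts the likelihood ratio is at most $e^\epsilon$. ∎

### A.3 Proof of Theorem 2

The update of $Q$ keeps it a positive probability vector, since $f_L=\mathbb E_Qf_{L-1}$. There are at most $4mB+1$ sweeps, and hence at most $K$ checks.

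**Accuracy.** Call a check *wrong* if it fires with gap below $a$, or fails to fire with gap above $3a$. Given the past, a check is wrong with probability at most $e^{-a/\sigma}=\beta/K$. So with probability at least $1-\beta$ no check is wrong. Assume this from now on.

At any point of the run, let $N_j$ be the number of firings at level $j$. For $j<L$, the smoother $H_j$ has received $N_j$ signed updates, each with gap at least $a=60\eta$. It has also received $N_{j+1}$ updates with sign 0. Averaging Lemma 3(b) over a random bag from $D$ gives

$$60\eta N_j\le\Lambda/\eta+20\eta\,(N_j+N_{j+1}),\qquad\text{that is,}\qquad N_j\le B+N_{j+1}/2 .$$

A firing at level $L$ changes $\ln Q(S)$ by at least $s\eta(f_{L-1}(S)-f_L)-\eta^2$. The total increase of $\ln Q(S)$ is at most $\ln|\Omega|\le m\Lambda$. Averaging over a random bag from $D$ gives $59\eta^2N_L\le m\Lambda$, so $N_L\le mB$.

Downward induction now gives $N_j\le2B+mB\,2^{j-L}$. Since $2^{L-1}\ge m$ and $L\le m$,

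$$N_1\le3B,\qquad\sum_jN_j\le2BL+2mB\le4mB .$$

The algorithm therefore does not stop early. In its last sweep nothing fires, so $|f_{j-1}[D]-f_j[D]|\le3a$ for every test and every level. Summing over the levels gives $|\phi[D]-f_L|\le3aL=\alpha$. Finally, $f_L=\mathbb E_Q[H_{L-1}\cdots H_1\phi]=\mathbb E_G\phi$.

**Privacy.** The transcript of check outcomes determines the state at every step, and hence the output. Fix any transcript, including one with wrong checks. Let $F_t=s(f_{j-1}-f_j)$ be the function used in check $t$. It is determined by the earlier outcomes.

Fix adjacent bags $S,S'$, and write $\partial f=f(S)-f(S')$. Then

$$(\partial F_t)^2\le2(\partial f_{j-1})^2+2(\partial f_j)^2 .$$

We sum over the checks that fire, and group the squared differences by the index of $f$.

- For $1\le i<L$, the function $f_i$ occurs in firings at levels $i$ and $i+1$. Each such firing updates $H_i$ with $g=f_i$. By Lemma 3(a), these squared differences sum to at most $\Lambda/(4\eta^2)$.
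- The function $f_0$ occurs only in firings at level 1. By the stopping rule there are at most $3B+1\le\Lambda/(4\eta^2)$ of these, and each contributes at most 1.
- The function $f_L$ is constant and contributes nothing.

Therefore

$$\sum_{t\text{ fires}}(\partial F_t)^2\le\frac{L\Lambda}{2\eta^2}.\tag{3}$$

Now let $D,D'$ be neighbors, and draw bags from both using the same indices. The changed index is drawn with probability $m/n$. In that case the two bags are adjacent, and otherwise they are equal. So there is a distribution $\nu$ on adjacent pairs, not depending on $F$, such that

$$F[D]-F[D']=\frac mn\,\mathbb E_\nu[\partial F]\qquad\text{for every }F .$$

Let $x_t=(F_t[D]-2a)/\sigma$ and $x_t'=(F_t[D']-2a)/\sigma$. By $|\partial F_t|\le2$, Jensen's inequality and (3),

$$|x_t-x'_t|\le\frac{2m}{n\sigma},\qquad\sum_{t\text{ fires}}(x_t-x'_t)^2\le\frac{m^2L\Lambda}{2n^2\sigma^2\eta^2}.$$

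Lemma 4 thus applies whenever

$$n\ge\frac m{\epsilon\sigma}\max\left\{32\ln(1/\delta),\ \frac{\sqrt{8L\Lambda\ln(1/\delta)}}{\eta}\right\}.$$

We have $1/\sigma=3L\ln(K/\beta)/\alpha$ and $1/\eta=180L/\alpha$. Also $\ln(K/\beta)=O(\ln(2km\Lambda/(\alpha\beta)))$. So this condition follows from (1).

**Adaptive tests.** When a test arrives, sweep over its $2L$ checks until a sweep has no firing, and then answer $f_L$. Keep the state and the early stopping rule across tests. There are at most $k+4mB$ sweeps, and hence at most $K$ checks. Once the analyst's coins are fixed, each test is determined by the earlier transcript. Both arguments above then apply unchanged. ∎

## B Analysis of the Lower Bound

### B.1 The Hard Distributions

Let $m_0$ be a large constant, take $d$ sufficiently large, and set

$$q=\lceil2\log_2d\rceil,\qquad T=\lfloor d/4\rfloor,\qquad\ell=\lfloor d/(4q)\rfloor,\qquad M=\lfloor m/m_0\rfloor .$$

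There is a parameter $\mu_{u,t,j,i}\in(-1,1)$ for each block $u\in[M]$, type $t\in[T]$, row $j\in[q]$ and column $i\in[\ell]$. The parameters are drawn independently with density proportional to $(1-\mu^2)^{1/(2q)-1}$. For one such parameter and any polynomial $F$, integration by parts gives

$$\mathbb E[\mu F(\mu)]=q\,\mathbb E[(1-\mu^2)F'(\mu)].\tag{4}$$

In particular, $\mathbb E\mu^2=q/(q+1)$.

A *$(u,t)$-matrix* is a random $v\in\{\pm1\}^{q\times\ell}$ with independent entries of means $\mu_{u,t,j,i}$. For $I=(i_1,\dots,i_q)\in[\ell]^q$, write $v^I=\prod_jv_{j,i_j}$ and $\mu_{u,t}^I=\prod_j\mu_{u,t,j,i_j}$.

To draw a record from $P_\mu$, choose $u$ uniformly and then choose one of three cases.

- With probability $\pi$, output label 1 and a *probe* $(u,I,b)$, where $I$ is uniform and $b\in\{\pm1\}^T$. For each $t$, we set $b_t=v_t^I$ for a fresh $(u,t)$-matrix $v_t$.
- With probability $0.9(1-\pi)$, output label 0 and a probe $(u,I,b)$ with $I$ and $b$ uniform.
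- With probability $0.1(1-\pi)$, output label 0 and a *key* $(u,t,v)$, where $t$ is uniform and $v$ is a fresh $(u,t)$-matrix.

Probes and keys can be encoded in $d/2+O(\log^2d)\le d$ bits. The imbalance ratio is $r$.

### B.2 A Non-private Learner

Given a probe $(u,I,b)$, the learner takes the first 500 keys $(u,t,v)$ of block $u$ in its sample. It predicts 1 if the average of $b_tv^I$ over these keys is at least $1/6$. It predicts 0 in all other cases, including on keys and when there are too few keys.

The number of keys in a given block is binomial with mean at least $m_0/20$. For large $m_0$ and $d$, with probability at least $0.998$, there are 500 keys and their types are distinct.

Condition on this event, on the types, and on $I$. All of these are independent of $\mu$. Averaged over the prior, the 500 products $b_tv^I$ are independent signs. Their mean is 0 for a majority probe. For a minority probe it is $(q/(q+1))^q\ge1/e>1/3$. By Hoeffding's inequality, the prediction is wrong with probability at most $e^{-500/72}<0.001$.

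The expected balanced error, averaged over $\mu$, is thus at most $0.003$. Let $\mathcal P$ consist of those $P_\mu$ on which this learner has expected balanced accuracy at least $0.9$. Then part 1 of Theorem 9 holds. By Markov's inequality, $\mathcal P$ has prior probability at least $0.97$.

### B.3 A Second-Moment Fingerprinting Lemma

Let $h$ be the output of an $(\epsilon,\delta)$-DP learner on $n$ records from $P_\mu$. Put

$$\tau=\frac1M\Big(\frac1{T\sqrt\ell}+\frac\pi\ell\Big).$$

We have $q\tau=O\big(\ln^2d/(md\min\{r,\sqrt d\})\big)$. So for small enough $c$, the assumption on $n$ in Theorem 9 implies

$$8\epsilon qn\tau\le1.\tag{5}$$

**Lemma 10.** *Fix $(u,t,j)$, and abbreviate $\mu_i=\mu_{u,t,j,i}$. Let $\gamma\in[-1,1]^\ell$ be any function of $h$ and of the parameters outside this row. Put $W=\frac1\ell\sum_i\gamma_i\mu_i$ and $R=\frac1\ell\sum_i\gamma_i^2$. Then*

$$\mathbb EW^2\le\tfrac14\,\mathbb ER+d^{-5/2}.$$

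*Proof.* For the analysis only, attach to each minority record the matrix entries that were multiplied to form $b$. Record $k$ then contains entries $v_{k,i}$ from the fixed row for $i$ in some set $J_k$. This set is $[\ell]$ for a $(u,t)$-key. It is a uniform singleton for a minority record of block $u$, and it is empty otherwise. Its law does not depend on the parameters.

The likelihood of the augmented data depends on the fixed row only through $\prod_k\prod_{i\in J_k}(1+v_{k,i}\mu_i)$. For $v=\pm1$,

$$(1-\mu^2)\,\frac{\partial}{\partial\mu}\ln(1+v\mu)=v-\mu .$$

The conditional expectation of $\gamma_iW/\ell$ given all parameters is a polynomial in $\mu_i$. Apply (4) to it and sum over $i$. Differentiating $W$ and the likelihood gives

$$\frac1q\,\mathbb EW^2=\mathbb E\sum_i\frac{(1-\mu_i^2)\gamma_i^2}{\ell^2}+\sum_{k=1}^n\mathbb E[WY_k],\qquad Y_k=\frac1\ell\sum_{i\in J_k}\gamma_i(v_{k,i}-\mu_i).\tag{6}$$

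Fix $k$. Let $h'$ be the learner's output when record $k$ is replaced by an independent draw from $P_\mu$. Define $W',R',Y_k'$ from $h'$, where $Y'_k$ still uses the original record $k$.

Given the parameters, $h'$ is independent of that record, so $\mathbb E[W'Y'_k]=0$. The conditional second moment of $Y'_k$ is at most $R'/\ell$ for a $(u,t)$-key, and at most $R'/\ell^2$ for a minority record of block $u$. These two cases have probability at most $1/(MT)$ and $\pi/M$. Hence

$$\mathbb E\big[\,|Y'_k|\ \big|\ h',\mu\big]\le\tau\sqrt{R'} .$$

Since $(h',\mu)$ has the same law as $(h,\mu)$, Cauchy–Schwarz gives $\mathbb E|W'Y'_k|\le\tau\sqrt{\mathbb EW^2\,\mathbb ER}$.

Next, condition on the parameters and on both augmented datasets. Then $WY_k$ and $W'Y'_k$ are the same function applied to $h$ and to $h'$. This function is bounded by 2 in absolute value, and it vanishes unless record $k$ is in block $u$. Apply Definition 1 to its positive and negative parts, use $e^\epsilon-1\le2\epsilon$, and remove the conditioning. We obtain

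$$\mathbb E[WY_k]\le\mathbb E[W'Y'_k]+2\epsilon\,\mathbb E|W'Y'_k|+4\delta/M .$$

Substituting into (6) and using (5),

$$\mathbb EW^2\le\frac q\ell\,\mathbb ER+\frac14\sqrt{\mathbb EW^2\,\mathbb ER}+\frac{4qn\delta}M .$$

Since $\frac14\sqrt{xy}\le x/2+y/32$, this yields

$$\mathbb EW^2\le\Big(\frac{2q}\ell+\frac1{16}\Big)\mathbb ER+\frac{8qn\delta}M .$$

The coefficient of $\mathbb ER$ is at most $1/4$ for large $d$. By (5), the last term is at most $\delta T\sqrt\ell/\epsilon\le d^{-5/2}$. ∎

### B.4 Proof of Theorem 9

For $0\le t\le T$, let $\Gamma_t$ be the mean of $h(u,I,b)$ under the following distribution. The indices $u$ and $I$ are uniform. The bits of $b$ are independent, with means $\mu^I_{u,1},\dots,\mu^I_{u,t},0,\dots,0$.

Then $\mathrm{TPR}(h)=\Gamma_T$ and $\mathrm{FPR}(h)\ge0.9\,\Gamma_0$. Since $\Gamma_0\le1$,

$$\mathrm{BA}(h)\le0.55+\tfrac12(\Gamma_T-\Gamma_0).\tag{7}$$

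The mean of $h$ is affine in the mean of $b_t$. Hence

$$\Gamma_t-\Gamma_{t-1}=\mathbb E_{u,I}\big[\gamma_{u,t}(I)\,\mu_{u,t}^I\big],$$

where $\gamma_{u,t}(I)\in[-\frac12,\frac12]$ depends only on $h$ and on the parameters of types before $t$.

Fix $u$ and $t$. Put $W_0=\gamma_{u,t}$, and average out one index at a time:

$$W_j(i_{j+1},\dots,i_q)=\frac1\ell\sum_{i}W_{j-1}(i,i_{j+1},\dots,i_q)\,\mu_{u,t,j,i}.$$

Each $W_{j-1}$ is bounded by 1 in absolute value, and is a function of $h$ and the parameters outside row $(u,t,j)$. Let $\rho_j$ be the expectation of $W_j^2$, averaged over its remaining indices. Applying Lemma 10 for each choice of those indices gives

$$\rho_j\le\rho_{j-1}/4+d^{-5/2}.$$

Since $\rho_0\le1$, we get $\rho_q\le4^{-q}+\frac43d^{-5/2}\le2d^{-5/2}$.

Now $W_q=\mathbb E_I[\gamma_{u,t}(I)\,\mu^I_{u,t}]$ and $\mathbb EW_q\le\sqrt{\rho_q}$. Averaging over $u$ and summing over $t$ gives

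$$\mathbb E[\Gamma_T-\Gamma_0]\le T\sqrt2\,d^{-5/4}\le d^{-1/4}.$$

By (7), for large $d$ the private learner's expected balanced accuracy, averaged over the prior, is at most $0.56$. The family $\mathcal P$ has prior probability at least $0.97$. So on some $P\in\mathcal P$, the expected balanced accuracy is at most $0.56/0.97<0.6$. ∎
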